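# The Constant in Front of the $x^2$: Exact Scaling Laws for GLUs and MLPs in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A scaling law $L(P)\sim AP^{-\alpha}$ has a slope and a prefactor. Queiruga (2026) constructed one-dimensional MLPs and GLUs with slopes $-2$ and $-3$, and conjectured slope $-4$ for a Gated Quadratic Unit (GQU). We determine the exact asymptotic error of the best shallow network, with all parameters free, for every smooth target on a bounded convex domain of any dimension. The slopes are $-2$, $-3$ and $-4$. The prefactor is the product of a number that depends only on the unit and a geometric cost of the target. That number is $1/\sqrt{720}$ for the MLP and $1/\sqrt{30240}$ for the GLU. A squared ReLU has the same constant as a GLU, so the GLU's second projection gains nothing at leading order.

## 1 Introduction

Gated linear units are a standard feed-forward block in language models (Shazeer, 2020). Queiruga (2026) observed that they are piecewise quadratic. On a uniform mesh of $[0,1]$, that paper derives the error estimates $n^{-2}\sup|f''|/\sqrt{120}$ for an MLP and $n^{-3}\sup|f'''|/\sqrt{945/2}$ for a GLU. We find the error of the *best* network, in any dimension.

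For $r\ge2$ and affine functions $\ell_i$ on $\mathbb R^d$, the *gated* and *tied* units of order $r$ are
$$\operatorname{relu}(\ell_1)\,\ell_2\cdots\ell_{r-1}\qquad\text{and}\qquad \operatorname{relu}(\ell_1)^{r-1}.$$
The gated units of orders 2, 3, 4 give the MLP, GLU and GQU. Fix a unit type and a bounded open convex set $\Omega$. Let $E_n(f)$ be the infimum of $\|f-y\|_{L^2(\Omega)}$, where $y$ is a constant plus a linear combination of $n$ units. The weights are unrestricted. The RMSE is $L=|\Omega|^{-1/2}E_n$. Put
$$\sigma(t)=\frac{\operatorname{relu}(t)^{r-1}}{(r-1)!},\qquad q=\frac1{r+1/2},\qquad\text{so that}\quad rq+\frac q2=1.$$

Let $\ell_0,\ell_1$ be affine and $I$ a compact interval. Suppose that for each $s\in I$ the set $H_s=\{\ell_0=s\ell_1\}$ is a hyperplane, and $\ell_1>0$ on $H_s\cap\overline\Omega$. For smooth $\gamma$ supported in $I$, we call
$$g(x)=\int\gamma(s)\,\sigma(\ell_0(x)-s\ell_1(x))\,ds$$
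a *fan*. It is smooth on $\overline\Omega$. Taking $\ell_1=1$ gives all smooth ridge functions, up to polynomials of degree $<r$. The *cost* of the fan is
$$J(g)=\int|\gamma|^qW^{q/2}\,ds,\qquad W(s)=\frac1{|\nabla\ell_0-s\nabla\ell_1|}\int_{H_s\cap\Omega}\ell_1^{2r-1}\,d\mathcal H^{d-1}.$$
The cost of a target is
$$\mathcal J(f)=\mathcal J(f;\Omega)=\inf\,\liminf_{m\to\infty}\sum_jJ(g_{m,j}).$$
The infimum runs over finite sums of fans and polynomials $p_m$ of degree $<r$ such that $p_m+\sum_jg_{m,j}\to f$ in $C^\infty(\overline\Omega)$. This cost is subadditive, and it depends on the unit only through $r$.

**Theorem 1.** *Each unit type of order $r$ has a constant $c>0$ such that, for every $d\ge1$, every bounded open convex $\Omega\subset\mathbb R^d$ and every $f\in C^\infty(\overline\Omega)$,*
$$\boxed{\ \lim_{n\to\infty}n^rE_n(f)=c\,\mathcal J(f)^{\,r+1/2}.\ }$$
*The cost is finite, and it vanishes only on polynomials of degree $<r$. Moreover,*
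$$c_{\rm MLP}=\frac1{\sqrt{720}},\qquad c_{\rm GLU}=c_{\operatorname{relu}^2}=\frac1{\sqrt{30240}},\qquad \frac1{5040}\le c_{\rm GQU}\le\frac1{\sqrt{1209600}}.$$

For $d=1$ the limit is $c\|f^{(r)}\|_{L^q}$. This lowers Queiruga's constants by factors of $\sqrt6$ and $8$, and replaces the supremum by a smaller quantity. The main content of the theorem is the case $d\ge2$.

## 2 Background

The parameter term in the empirical law of Hoffmann et al. (2022) is $AP^{-\alpha}$. For multivariate networks, approximation theory has concentrated on $\alpha$.

Siegel and Xu (2022) obtained the rate $n^{-r}\log n$ for tied units and sufficiently smooth targets, and showed that the exponent cannot be improved. Wang (2026) found sharp exponents on critical Besov classes under a coefficient budget. Liu, Mao and Xu (2026) proved saturation at a lower order when the gates are prescribed and quasi-uniform. DeVore et al. (2025) showed how the shape of the domain enters approximation bounds. Arefin et al. (2026) compared tied and untied blocks through tensor rank. We know of no earlier proof that $n^rE_n(f)$ converges for general smooth $f$ when $d\ge2$, even for the MLP.

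Exact constants are classical in one dimension. Barrow and Smith (1978) proved the tied case of Theorem 1 for $d=1$, with $c^2=|B_{2r}|/(2r)!$, where $B_{2r}$ is a Bernoulli number. The one-dimensional GLU constant is closely related to optimal quadrature with double nodes (Zhensykbaev, 1981); we include a direct proof. Sharp asymptotics for finite element meshes (Mirebeau, 2010) rely on refining each region separately. Networks cannot be refined in this way, because each gate cuts across the whole domain.

Our proof borrows four ideas:

- splitting error energy by direction (Tartar, 1990; Gérard, 1991);
- deducing rectifiability from atomic slices (White, 1999; Ambrosio and Kirchheim, 2000);
- the blow-up method (Fonseca and Müller, 1992);
- ridgelet expansions (Candès, 1998).

## 3 Theoretical Derivation of Scaling Constants

A *jump* is a polynomial of degree $<r$ times the indicator of a half-space. The derivatives of order at most $r-1$ of $\sigma(\ell)$ with respect to the coefficients of $\ell$ span the jumps on $\{\ell>0\}$. By finite differences, each jump is an $L^2_{\rm loc}$ limit of tied networks of width $C_0=C_0(d,r)$. We may therefore allow jumps in a network, counting each as $C_0$ units. On a bounded set this includes polynomials of degree $<r$.

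Below, $C$ and $M$ denote constants that may change from line to line.

**Partitioning an Interval.** Let $E_n^*$ be the error $E_n$ of $t^r/r!$ on $(0,1)$. Gluing $k$ rescaled approximants with $k$ jumps gives $E^*_{k(m+C_0)}\le k^{-r}E^*_m$. Hence $\limsup n^rE_n^*\le(m+C_0)^rE_m^*$ for every $m$. It follows that
$$c:=\lim_n n^rE^*_n\quad\text{exists, and}\quad E_m^*\ge c\,(m+C_0)^{-r}.\tag{1}$$
This is the constant of Theorem 1.

**Lemma 2.** *Let $h_n\to h$ in $C^r$ on a compact interval, and let $y_n$ have at most $(\theta+o(1))n$ units, with $\theta>0$. Then*
$$c\|h^{(r)}\|_{L^q}\le\theta^r\liminf n^r\|h_n-y_n\|_{L^2}.$$

*Proof.* Fix $K$ and cut the interval into $\lceil n/K\rceil$ equal cells $I$ with midpoints $t_I$. Let $n_I$ count the units with a knot inside $I$. On each cell, $h_n$ is within $o(n^{-r})$ of a polynomial with leading term $h^{(r)}(t_I)t^r/r!$, uniformly in $I$. By (1) and Hölder's inequality,
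$$\|h_n-y_n\|_2+o(n^{-r})\ge c\Big(\sum_I\frac{h^{(r)}(t_I)^2|I|^{2r+1}}{(n_I+2C_0)^{2r}}\Big)^{1/2}\ge c\,\frac{\big(\sum_I|h^{(r)}(t_I)|^q|I|\big)^{1/q}}{\big(\sum_I(n_I+2C_0)\big)^r}.$$
Let $n\to\infty$ and then $K\to\infty$. ∎

**MLP Constant.** A network of width $n$ has at most $n+1$ polynomial pieces. On each piece its error is at least that of Legendre projection, and equal pieces minimize the sum of these errors.

Conversely, let $B_r(\cdot)$ be the Bernoulli polynomial. Then $(t^r-n^{-r}B_r(\{nt\}))/r!$ is a $C^{r-2}$ spline of degree $r-1$, hence a tied network of width $n+O(1)$. Therefore
$$\frac{r!}{(2r)!\sqrt{2r+1}}\le c\le\sqrt{\frac{|B_{2r}|}{(2r)!}}.\tag{2}$$
For $r=2$ both sides equal $1/\sqrt{720}$. For $r=4$ they are the stated GQU bounds.

**GLU Constant.** For $r=3$ the upper bound in (2) is $1/\sqrt{30240}$. We match it for all continuous piecewise quadratics, which covers both unit types.

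Let $y$ have $N$ pieces on $[0,N]$, and put $e=120(t^3/6-y)$. On a piece of length $h$, the Legendre expansion is $e=h^3L_3+a_2L_2+a_1L_1+a_0$. The endpoint values are $u_\pm=m\pm\delta$, where $m=a_0+a_2$ and $\delta=h^3+a_1$. Since $a_0^2+a_2^2/5\ge m^2/6$,
$$3\int_{\rm piece}e^2\ge Q:=\tfrac37h^7+h(\delta-h^3)^2+\tfrac12hm^2.$$
Let $\Phi$ clip to $[-7/2,7/2]$, and put $D=\Phi(u_+)-\Phi(u_-)$. We claim that
$$Q+D\ge10h-\tfrac{60}7.\tag{3}$$

- If $h\le1/7$, this follows from $D\ge-7$.
- Suppose $h>1/7$ and $D\ge2\delta$. Minimizing over $\delta$ gives $Q+D\ge\frac37h^7+2h^3-1/h$. This exceeds the right side of (3) by
$$\frac{(h-1)^2(3h^6+6h^5+9h^4+12h^3+29h^2+46h-7)}{7h}\ge0.$$
- Suppose $D<2\delta$. Then $\delta>0$ and $D\ge0$, and either $u_+>7/2$ or $u_-<-7/2$. For $h\le6/7$ the right side of (3) is nonpositive. For $h>6/7$, either $D\ge2$ or $|m|>5/2$, and both give $Q+D\ge\frac37h^7+2$. This suffices, because $\min_{h\ge0}(\frac37h^7-10h+\frac{60}7)=-\frac{60}7((10/3)^{1/6}-1)>-2$.

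The terms $D$ telescope because $e$ is continuous. Summing (3) gives $3\int_0^Ne^2\ge10N/7-7$. Rescaling to $[0,1]$ gives $c^2\ge10/(21\cdot120^2)=1/30240$.

**Parameter Construction in Any Dimension.** Write $\bar A(f)=\limsup n^rE_n(f)$.

**Lemma 3.** $\bar A(f)\le c\,\mathcal J(f)^{1/q}$.

*Proof.* First consider a finite sum of fans $g_j$, and put $h_j=\gamma_j*\sigma$. Fix $\eta>0$. By (1), for some $K$ there is an approximant of $t^r/r!$ on $(0,1)$, with $K-C_0$ units, whose error $B$ has mean zero and norm at most $(c+\eta)K^{-r}$. Extend $B$ periodically.

Choose positive step functions $\pi_j$ on $I_j$ with $\sum_j\int\pi_j<1$. Tile each step by cells of length $K/(n\pi_j)$, truncating the end cells. Give the tiling a uniform random phase $\omega_j$, independent for different $j$. On each cell, replace $h_j$ by its degree-$r$ Taylor polynomial minus the rescaled copy of $B$ with the same leading term. Keep $h_j$ outside $I_j$.

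The result uses $n\int\pi_j+O(1)$ units. Its error on $I_j$ is, uniformly,
$$\gamma_j(s)\Big(\frac K{n\pi_j(s)}\Big)^rB\Big(\frac{n\pi_j(s)s}K+\omega_j\Big)+o(n^{-r}).\tag{4}$$

The approximant is a sum of units and jumps $p(s)\mathbf 1_{s>s_i}$ with $s_i\in I_j$. Lift each to
$$\ell_1^{r-1}p(\ell_0/\ell_1)\,\mathbf 1_{\ell_0>s_i\ell_1}.$$
Units lift to units of the same type, and jumps lift to jumps. On the part of $\Omega$ swept by the $H_s$, the new error is $\ell_1^{r-1}$ times (4) at $s=\ell_0/\ell_1$. Elsewhere $\ell_0-s\ell_1$ has one sign for all $s\in I_j$, and the error is zero.

The leading terms of (4) are independent and have mean zero. Taking expectations and using the coarea formula gives
$$\bar A\Big(\sum_jg_j\Big)^2\le(c+\eta)^2\sum_j\int\gamma_j^2W_j\pi_j^{-2r}.$$
Let the $\pi_j$ approximate a common multiple of $|\gamma_j|^qW_j^{q/2}+\eta$ with total mass one, and let $\eta\to0$. This gives $\bar A(\sum g_j)\le c(\sum J(g_j))^{1/q}$.

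Next, $\bar A(u)\le C\|u\|_{C^M}$. To see this, extend $u$ periodically and approximate its $k$-th Fourier mode with $\lfloor n(1+|k|)^{-d-1}\rfloor$ polynomial pieces. Omit the mode if that number is zero. This uses $O(n)$ units and has error at most $Cn^{-r}\sum_k|\hat u_k|(1+|k|)^{r(d+2)}$.

Finally, splitting the width gives $\bar A(f)\le(1-\eta)^{-r}\bar A(g)+\eta^{-r}\bar A(f-g)$. Let $g$ run through a sequence in the definition of $\mathcal J(f)$, and then let $\eta\to0$. ∎

## 4 Optimality of the Construction

Let $A=\liminf n^rE_n(f)$, which is finite by the preceding proof. We show that $\mathcal J(f)\le(A/c)^q$.

For $d=1$, the target is itself a fan of cost $\int|f^{(r)}|^q$, up to a polynomial, and Lemma 2 applies. So let $d\ge2$. The plan is to split nearly optimal networks according to their hyperplanes, and to show that most small pieces approximate fans.

Dilating the problem by $\kappa$ multiplies both $E_n$ and $\mathcal J^{1/q}$ by $\kappa^{d/2}$. We may thus assume $0\in\Omega$ and $\operatorname{diam}\Omega<1$. Extend $f$ to $C_c^\infty(\mathbb R^d)$.

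Pass to a sequence of networks with $n^r\|f-y_n\|_{L^2(\Omega)}\to A$. Assume also that the counting measures of their hyperplanes, divided by $n$, converge vaguely to a measure $\nu$ of mass at most one. Split $(y_n-f)\mathbf 1_\Omega$ at frequency $\log n$. This gives $y_n=f_n+e_n$ on $\Omega$, where
$$f_n\to f\text{ in every }H^s(\mathbb R^d),\qquad \hat e_n(\zeta)=0\text{ for }|\zeta|\le\log n,\qquad\limsup n^r\|e_n\|_2\le A.$$

**Splitting a Network by Its Hyperplanes.** A gated unit is a derivative of $\sigma(\ell)$ with respect to the coefficients of $\ell$. So, up to a polynomial of degree $<r$,
$$y_n(x)=\langle\mu_n,\sigma(w\cdot x-b)\rangle,$$
where $\mu_n$ is a distribution on $S^{d-1}\times\mathbb R$ supported on at most $n$ points.

A *cutoff* is a smooth compactly supported function $\varphi$ of the unoriented hyperplane, that is, an even function of $(w,b)$. Define $y_n^\varphi$ by replacing $\mu_n$ with $\varphi\mu_n$. Put
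$$\partial\varphi=\operatorname{supp}\varphi\cap\operatorname{supp}(1-\varphi).$$
Units with hyperplane in $\partial\varphi$ become jumps. Every other unit is kept or deleted.

Let $T_\varphi$ be the pseudodifferential operator whose symbol at $(x,\zeta)$ is the value of $\varphi$ on the hyperplane through $x$ normal to $\zeta$. We apply it only to functions without low frequencies, so the singularity at $\zeta=0$ plays no role. The next lemma controls $y_n^\varphi$ without any bound on the weights.

**Lemma 4.** *Let $\partial_t$ be the derivative in a unit direction $\mathbf t$. On $\Omega$,*
$$\partial_t^ry_n^\varphi=F_n+T_\varphi\partial_t^re_n,\qquad\|F_n\|_{C^N(K)}\le C\|\varphi\|_{C^M}$$
*for every $N$ and compact $K\subset\Omega$, with $C,M$ independent of $n$ and $\varphi$.*

*Proof.* Let $Y$ be a spherical harmonic of degree $2k$ with $\|Y\|_\infty=1$, and let $T_Y$ be the Fourier multiplier $Y(\zeta/|\zeta|)$. The distribution
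$$u_Y=\langle\mu_n,Y(w)(w\cdot\mathbf t)^r\delta(w\cdot x-b)\rangle$$
is supported on $n$ hyperplanes and satisfies $\Delta^ku_Y=Y(\partial)\partial_t^ry_n$. Since $\Delta^kT_Y=Y(\partial)$, the distribution
$$h=u_Y-T_Y\partial_t^r(f_n+e_n)$$
satisfies $\Delta^kh=0$ on $\Omega$. It is therefore smooth, and it is zero if $k=0$.

Let $k\ge1$ and $K\subset\Omega_1\Subset\Omega$. Put $\eta(x)=\operatorname{dist}(x,\partial\Omega_1)$, and let $x_0$ maximize $\eta^{r+d/2}|h|$ on $\overline\Omega_1$. Then $|h|\le C|h(x_0)|$ on $B(x_0,\eta(x_0)/2)$. By the gradient estimate of Appendix B, $h$ has one sign and $|h|\ge|h(x_0)|/2$ on $B(x_0,2\varrho)$, where $\varrho=\eta(x_0)/(Ck^C)$.

Convolve with a nonnegative mollifier of radius $\varrho/(C'n)$. For $C'$ large, the mollified $u_Y$ vanishes on at least half of $B(x_0,\varrho)$. The mollified $T_Y\partial_t^rf_n$ is uniformly bounded. The mollified $T_Y\partial_t^re_n$ has $L^2$ norm at most $C(n/\varrho)^r\|e_n\|_2\le C\varrho^{-r}$. Hence $|h(x_0)|\le C\varrho^{-r-d/2}$.

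Thus $\eta^{r+d/2}|h|\le Ck^C$ on $\Omega_1$. Appendix B then bounds $\|h\|_{C^N(K)}$ by a polynomial in $k$.

Now expand $\varphi(w,w\cdot x)=\sum_Yc_Y(x)Y(w)$ in an orthogonal basis of even harmonics. We have $\partial_t^ry_n^\varphi=\sum c_Yu_Y$ and $T_\varphi=\sum c_YT_Y$. For every $N'$ there is an $M$ with $\|c_Y\|_{C^N}\le C(1+k)^{-N'}\|\varphi\|_{C^M}$. Summing over $Y$ proves the lemma. ∎

**Charts.** Fix $\kappa<1$ and put $\Omega_0=\kappa\Omega$. Given a hyperplane $H$ meeting $\overline\Omega_0$, take orthonormal coordinates $x=(t,x')$ with origin in $\Omega$ and $H=\{t=0\}$. Choose convex open sets in $H$ with
$$H\cap\overline\Omega_0\subset V\Subset U\Subset H\cap\Omega,$$
and choose $t_*>0$ with $[-t_*,t_*]\times\overline U\subset\Omega$.

A *chart* consists of the hyperplanes $t=b+a\cdot x'$ with $z=(b,a)$ in a small ball. We take it small enough that these hyperplanes have $|t|<t_*/2$ over $\overline U$, and meet $\overline\Omega_0$ only over $V$. Fix finitely many charts covering all hyperplanes that meet $\overline\Omega_0$.

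For $\varphi$ supported in a chart, reorient the gates and discard a polynomial, so that
$$y_n^\varphi=\langle\varphi\mu_n,\sigma(t-b-a\cdot x')\rangle.$$
Here $\mu_n$ now denotes a distribution in $z$. The number $\langle\mu_n,\varphi\rangle$ is the integral of $\partial_t^ry_n^\varphi$ against any $\chi(x')\in C_c^\infty(U)$ of integral one. It is bounded in $n$ by Lemma 4. After passing to a subsequence, $\mu_n\to\mu$ as distributions in each chart. Put
$$g^\varphi=\langle\varphi\mu,\sigma(t-b-a\cdot x')\rangle.$$

By Lemma 4, $F_n\to\partial_t^rg^\varphi$ in $C^\infty(\Omega)$. So $g^\varphi$ is smooth on $\mathbb R\times U$. It is locally polynomial off the hyperplanes of $\operatorname{supp}\varphi$, and hence also smooth on $\overline\Omega_0$. In each chart define
$$S(g)=\Big(\int_V\|\partial_t^rg(\cdot,x')\|_{L^q(\mathbb R)}^2\,dx'\Big)^{q/2}.$$

**Lemma 5.** *Let $\varphi_i\ge0$ be finitely many cutoffs, each supported in a chart, with $\sum\varphi_i\le1$. Then*
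$$\sum_iS(g^{\varphi_i})\le(A/c)^q\Big(1+(C_0+1)\sum_i\nu(\partial\varphi_i)\Big).$$

*Proof.* Fix one cutoff $\varphi$ and work on $(-t_*,t_*)\times V$. Let $\mathcal I$ denote integration in $t$ from $-t_*$. Let $T^{(j)}$ have the symbol of $T_\varphi$ differentiated $j$ times in $t$. These symbols and $y_n^\varphi$ vanish near $t=-t_*$, so Leibniz's rule gives
$$y_n^\varphi-\mathcal I^rF_n=\sum_{j=0}^r(-1)^j\binom rj\mathcal I^jT^{(j)}e_n.$$

The symbols are supported in a cone $|\zeta|\le C|\tau|$, where $\tau$ is dual to $t$. On these frequencies $e_n=\partial_te_n'$, with $\|e_n'\|_2\le C\|e_n\|_2/\log n$. Since $\mathcal IT^{(j)}e_n=T^{(j)}e_n'-\mathcal IT^{(j+1)}e_n'$, the terms with $j\ge1$ are $o(n^{-r})$ in $L^2$.

On each line $x'=\text{const}$, the network $y_n^{\varphi_i}$ has at most $(\theta_i+o(1))n$ units, where
$$\theta_i=\nu\{\varphi_i=1\}+(C_0+1)\nu(\partial\varphi_i).$$
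Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, equal to one on all the cylinders $(-t_*,t_*)\times V$. Lemma 2 and Fatou's lemma give
$$c^qS(g^{\varphi_i})\le\theta_i^{rq}\mathcal E_i^{q/2},\qquad\mathcal E_i=\liminf n^{2r}\|\chi T_{\varphi_i}e_n\|_2^2.$$

We use the sharp Gårding inequality (Hörmander, 1985, Theorem 18.1.14). It says that a classical order-zero operator $B$ with nonnegative principal symbol satisfies $\operatorname{Re}\langle Bu,u\rangle\ge-C\|u\|_{H^{-1/2}}^2$. Apply it to $B=1-\sum_i(\chi T_{\varphi_i})^*\chi T_{\varphi_i}$ and $u=n^re_n$. Since $\|n^re_n\|_{H^{-1/2}}\to0$, we get $\sum\mathcal E_i\le A^2$.

Hölder's inequality now gives $c^q\sum S(g^{\varphi_i})\le A^q(\sum\theta_i)^{rq}$. The sets $\{\varphi_i=1\}$ are disjoint and $rq<1$, so the lemma follows. ∎

**Atomic Slices.** Fix a cutoff $0\le\beta\le1$ in a chart. For $x\in\mathbb R\times U$, define the *slice* $\mu_x$ by
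$$\langle\mu_x,\psi\rangle=\partial_t^rg^{\beta\psi(a)}(x).$$
By Lemma 4, it is a compactly supported distribution in $a$, of order at most some fixed $M$ for $x'\in V$.

Let $\theta$ be a tensor B-spline of degree greater than $M$, convolved with a smooth compactly supported probability density. The functions $\theta_k(a)=\theta(a/\varepsilon-k)$, $k\in\mathbb Z^{d-1}$, form a partition of unity with bounded overlap. Lemma 5 and Hölder's inequality give, uniformly in $\varepsilon$,
$$\int_{\mathbb R\times V}\sum_k|\langle\mu_x,\theta_k\rangle|^q\,dx\le C.$$
For smooth $\psi$, we have $\sum_k\psi(\varepsilon k)\theta_k\to\psi$ locally in $C^M$, because differentiation takes finite differences of B-spline coefficients. Hence $\sum_k\langle\mu_x,\theta_k\rangle\delta_{\varepsilon k}\to\mu_x$.

On a compact set, the atomic measures whose weights satisfy $\sum|\lambda_j|^q\le C$ form a weakly closed set. Indeed, after sorting by size, the atoms beyond the $m$-th have total mass $O(m^{1-1/q})$, and a diagonal argument applies. By Fatou's lemma, almost every $\mu_x$ is therefore atomic, with $\sum|\lambda_j|^q$ integrable in $x$.

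By Fubini's theorem this holds on some line $x'=x_0'\in V$. Move the origin so that $x_0'=0$, which only shears the coordinates $z$. Enumerating the distinct atoms measurably, we have for almost every $t$
$$\mu_{(t,0)}=\sum_j\lambda_j(t)\delta_{a_j(t)},\qquad\Lambda:=\sum_j|\lambda_j|^q\in L^1(\mathbb R).$$
The function $\partial_t^rg^{\beta\varphi}(\cdot,0)$ is the pushforward of $\beta\varphi\mu$ under $(b,a)\mapsto b$. Consequently
$$\partial_t^rg^{\beta\varphi}(t,0)=\langle\mu_{(t,0)},\varphi(t,\cdot)\rangle,\qquad\langle\beta\mu,\varphi\rangle=\int\partial_t^rg^{\beta\varphi}(t,0)\,dt.\tag{5}$$
The first identity is immediate for products $\varphi_0(b)\psi(a)$ and extends by continuity. Define the finite measure
$$\rho=\int\sum_j|\lambda_j(t)|^q\,\delta_{(t,a_j(t))}\,dt.$$

**Small Pieces Are Fans.** For $p=(b_p,a_p)$ in the chart and $0<\varepsilon\le1$, define $\mu^p$ by $\langle\mu^p,\varphi\rangle=\varepsilon^{-1}\langle\beta\mu,\varphi((\cdot-p)/\varepsilon)\rangle$. For $\varphi\in C_c^\infty(\mathbb R^d)$ put
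$$G^p_\varphi=\langle\varphi\mu^p,\sigma(t-b-a\cdot x')\rangle,\qquad m_p^q=\frac1\varepsilon\int\Big(1+\frac{|z-p|}\varepsilon\Big)^{-d-1}d\rho(z)+\varepsilon^d.$$

**Lemma 6.** *For every $N$ and compact $K\subset\mathbb R\times U$, we have $\|G_\varphi^p\|_{C^N(K)}\le Cm_p$, with $C$ independent of $p$ and $\varepsilon$.*

*Proof.* Write $\zeta=(\tau,\xi)$ and $\Gamma(U')=\{(\tau,\tau x'):\tau\in\mathbb R,\ x'\in U'\}$. Choose open sets $0\in U''\Subset U'\Subset U$ with $K\subset\mathbb R\times U''$.

The Fourier transform in $t$ of $\partial_t^rg^\beta(\cdot,x')$ is $\widehat{\beta\mu}(\tau,\tau x')$. So $\widehat{\beta\mu}$ decays rapidly on cones over compact subsets of $U$. Its derivatives do too, as we see by replacing $\beta$ with $z^\alpha\beta$. A smooth conic frequency cutoff therefore splits $\mu^p=\mu'+\mu''$ so that:

- every Schwartz seminorm of $\mu''$ is $O(\varepsilon^{N'})$ for every $N'$;
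- $\widehat{\mu'}$ vanishes on $\Gamma(U')\cap\{|\tau|\ge1\}$.

Take an inhomogeneous Littlewood–Paley decomposition in $a$ alone, $\mu'=\sum_{i\ge0}Z_i$, where $Z_i=\mu'*_a\Psi_i$. Since $0\in U'$, the spectrum of $Z_i$ lies in a ball of radius $C2^i$. By (5), for almost every $t$,
$$(\mu^p*_a\Psi_i)(t,a)=\sum_j\lambda_j(b_p+\varepsilon t)\,\Psi_i\Big(a-\frac{a_j(b_p+\varepsilon t)-a_p}\varepsilon\Big).$$
Subadditivity of $|\cdot|^q$ gives $\int|Z_i|^q(1+|z|)^{-d-1}dz\le Cm_p^q$.

Nikolskii's inequality states that $\|Z\|_\infty\le CR^{d/q}\|Z\|_{L^q}$ for a Schwartz function with spectrum in a ball of radius $R$ (Triebel, 1983, §1.3.2). Apply it to $Z_i$ times a translate of a fixed band-limited Schwartz function. This yields
$$|Z_i(z)|\le C2^{id/q}(1+|z|)^{(d+1)/q}m_p.$$

For $\zeta\in\Gamma(U'')$, the distance $D$ from $\zeta$ to the spectrum of $Z_i$ satisfies $1+D\ge(2^i+|\zeta|)/C$. When $D\ge1$, we may remove the frequencies of $\varphi$ below $D/2$ without changing $\widehat{\varphi Z_i}(\zeta)$. What remains of $\varphi$ has Schwartz seminorms $O(D^{-N'})$. Summing over $i$ gives
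$$|\widehat{\varphi\mu^p}(\zeta)|\le C_{N'}m_p(1+|\zeta|)^{-N'}\quad\text{on }\Gamma(U''),$$
and likewise with $z^\alpha\varphi$ in place of $\varphi$. Finally,
$$\partial_t^rG_\varphi^p(t,x')=\frac1{2\pi}\int\widehat{\varphi\mu^p}(\tau,\tau x')e^{i\tau t}d\tau,$$
and $G_\varphi^p=0$ for $t\le-C$. Differentiating under the integral and integrating $r$ times in $t$ proves the lemma. ∎

**Lemma 7.** *For $\rho$-almost every $z_0$ there are $\lambda\ne0$ and $v\in\mathbb R^{d-1}$, with $1+v\cdot x'>0$ on $U$, such that for every $\varphi$, as $\varepsilon\to0$,*
$$G_\varphi^{z_0}\to G^\infty_\varphi:=\int\lambda\varphi(s,sv)\,\sigma(t-s(1+v\cdot x'))\,ds\quad\text{in }C^\infty(\mathbb R\times U).$$

*Proof.* Fix $j$. For rational open balls $B$, put $\Lambda_B=\sum_{i\ne j}|\lambda_i|^q\mathbf 1_B(a_i)$. Almost every $t_0$ has the following properties:

- its slice has the atomic form above;
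- it is a Lebesgue point of $\Lambda$ and of every $\Lambda_B$;
- $\lambda_j$ is approximately continuous there.

Take such a $t_0$ with $\lambda=\lambda_j(t_0)\ne0$, and put $z_0=(t_0,a_j(t_0))$. The maximal function of $\Lambda$ is finite at $t_0$, so $m_{z_0}$ stays bounded. By Lemma 6, the $G_\varphi^{z_0}$ are bounded in $C^\infty$.

Put $\alpha_\varepsilon(t)=(a_j(t_0+\varepsilon t)-a_j(t_0))/\varepsilon$. For $B\ni a_j(t_0)$ and small $\varepsilon$, the other atoms contribute at most $\|\varphi\|_\infty\Lambda_B(t_0+\varepsilon t)^{1/q}$ to the rescaled identity (5). Also $\Lambda_B(t_0)\to0$ as $B$ shrinks to $a_j(t_0)$. Hence
$$\partial_t^rG_\varphi^{z_0}(t,0)-\lambda\varphi(t,\alpha_\varepsilon(t))\to0\quad\text{in measure, and also at }t=0.\tag{6}$$

Choose $\varphi$ supported in the unit ball with $\varphi(0)=1$. The first term of (6) is uniformly Lipschitz. For small $\varepsilon$ it therefore has modulus at least $|\lambda|/2$ on a fixed interval $[-\eta,\eta]$. By (6), $|\alpha_\varepsilon|\le1$ on this interval outside a set of measure $o(1)$. Thus
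$$\operatorname*{ap\,lim\,sup}_{t\to t_0}\frac{|a_j(t)-a_j(t_0)|}{|t-t_0|}\le\frac2\eta.$$

A measurable function is approximately differentiable at almost every point where this approximate upper limit is finite (Federer, 1969, 3.1.8). So for almost every such $t_0$, $\alpha_\varepsilon(t)\to tv$ locally in measure for some $v$. By (5), (6) and bounded convergence, $\langle\mu^{z_0},\varphi\rangle\to\lambda\int\varphi(s,sv)\,ds$ for every $\varphi$. This gives the stated limit as a distribution, and the uniform bounds give it in $C^\infty$.

Where $1+v\cdot x'>0$, we have $\partial_t^rG_\varphi^\infty(0,x')=\lambda\varphi(0)/(1+v\cdot x')$. This is locally bounded on the connected set $U\ni0$, so $1+v\cdot x'$ is positive throughout $U$. ∎

**Cost of a Small Piece.** For $p$ near $\operatorname{supp}\beta$ and small $\varepsilon$, write
$$G_{p,\varepsilon}(t,x')=\varepsilon^rG\big((t-b_p-a_p\cdot x')/\varepsilon,\ x'\big),\qquad\text{so that}\quad S(G_{p,\varepsilon})=\varepsilon S(G).$$
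Suppose $G$ is smooth on $\mathbb R\times U$. Suppose also that, for $|x'|\le1$, it vanishes when $t\le-t_1$ and is a polynomial of degree $<r$ when $t\ge t_1$, where $t_1$ is fixed. Then, for a fixed compact $K\subset\mathbb R\times U$,
$$\mathcal J(G_{p,\varepsilon};\Omega_0)\le C\varepsilon\|G\|_{C^M(K)}^q.\tag{7}$$

To prove (7), note that finitely many powers $(t-b-a\cdot x')^{r-1}$ span the polynomials of degree $<r$. Multiply each by a smooth step function of $t-b-a\cdot x'$. Subtracting a combination of these ridge functions, with coefficients $O(\|G\|_{C^M(K)})$, makes $G$ compactly supported in $t$.

Now multiply by a function in $C_c^\infty(U)$ that equals one on $V$. After rescaling, this changes nothing on $\overline\Omega_0$, because the supporting slab meets $\overline\Omega_0$ only over $V$. Appendix A expands the result into ridge functions $h(t-a\cdot x')$. Each rescaled ridge function has $W\le2^{d-1}$, so it costs at most $C\varepsilon\int|h^{(r)}|^q$. Summing proves (7).

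Fix $\varphi$ and put
$$g_p=g^{\beta\varphi((\cdot-p)/\varepsilon)}=(G^p_\varphi)_{p,\varepsilon},\qquad X(p)=\big(\mathcal J(g_p;\Omega_0)-S(g_p)\big)_+.$$

**Lemma 8.** $\varepsilon^{-d}\int X(p)\,dp\to0$ *as $\varepsilon\to0$.*

*Proof.* Only $p$ within $O(\varepsilon)$ of $\operatorname{supp}\beta$ contribute. By (7) and Lemma 6, $\vartheta_\varepsilon(p)=X(p)/(\varepsilon m_p^q)$ is uniformly bounded. The definition of $m_p$ gives
$$\varepsilon^{-d}\int X(p)\,dp=\iint\vartheta_\varepsilon(z_0+\varepsilon u)(1+|u|)^{-d-1}\,du\,d\rho(z_0)+O(\varepsilon).$$

Take $z_0$ as in Lemma 7, fix $u$, and put $\psi=\varphi(\cdot-u)$. Then $g_{z_0+\varepsilon u}=(G_\psi^{z_0})_{z_0,\varepsilon}$. The function $(G^\infty_\psi)_{z_0,\varepsilon}$ is a fan on $\Omega_0$ with $\ell_1=1+v\cdot x'$. With $\gamma(s)=\lambda\psi(s,sv)$, its cost is at most
$$\varepsilon\|\gamma\|_{L^q}^q\Big(\int_V\ell_1^{2r-1}dx'\Big)^{q/2}=\varepsilon S(G_\psi^\infty).$$
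The equality holds because $\partial_t^rG_\psi^\infty=\gamma(t/\ell_1)/\ell_1$, whose $L^q(dt)$ norm is $\|\gamma\|_{L^q}\ell_1^{r-1/2}$.

Apply (7) to $G_\psi^{z_0}-G_\psi^\infty$, and note that $S(G_\psi^{z_0})\to S(G_\psi^\infty)$. We obtain $X(z_0+\varepsilon u)=o(\varepsilon)$. Since $\lambda\ne0$, Lemmas 6 and 7 keep $m_{z_0}$ away from zero, and hence also $m_{z_0+\varepsilon u}$. The integrand therefore tends to zero, and dominated convergence applies. ∎

**Assembling the Pieces.** Fix $\eta>0$. Cover the hyperplanes meeting $\overline\Omega_0$ by balls $B_1,\dots,B_m$, each compactly inside a chart and with $\nu$-null boundary. Take cutoffs $0\le\chi_i\le1$ equal to one on $B_i$ and supported in slightly larger balls. Put $\beta_i=\chi_i\prod_{l<i}(1-\chi_l)$. If the shells are thin enough, $\sum_i\nu(\partial\beta_i)\le\eta$.

On $\Omega_0$, each $y_n-\sum_iy_n^{\beta_i}$ is a polynomial of degree $<r$. So is the limit $f-\sum_ig^{\beta_i}$.

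Let $\varphi$ be a mollified indicator of the unit cube, with $|\operatorname{supp}\varphi|\le2$ and $|\partial\varphi|\le\eta/m$. Its integer translates sum to one. For $\omega$ uniform in $[0,1]^d$, put
$$\varphi_{i,k}(z)=\beta_i(z)\,\varphi(z/\varepsilon-k-\omega),\qquad k\in\mathbb Z^d,$$
in the coordinates chosen above for $\beta_i$. Then
$$\mathbb E\sum_{i,k}\nu(\partial\varphi_{i,k})\le\sum_i\big(|\operatorname{supp}\varphi|\,\nu(\partial\beta_i)+|\partial\varphi|\big)\le3\eta.$$
Subadditivity and Lemmas 8 and 5 give, as $\varepsilon\to0$,
$$\mathcal J(f;\Omega_0)\le\mathbb E\sum_{i,k}\mathcal J(g^{\varphi_{i,k}};\Omega_0)\le\mathbb E\sum_{i,k}S(g^{\varphi_{i,k}})+o(1)\le(A/c)^q\big(1+3(C_0+1)\eta\big)+o(1).$$
Hence $\kappa^{dq/2}\mathcal J(f(\kappa\,\cdot);\Omega)=\mathcal J(f;\kappa\Omega)\le(A/c)^q$.

Appendix A, applied to an extension of $u$, gives $\mathcal J(u)\le C\|u\|_{C^M}^q$. So $\mathcal J(f-f(\kappa\,\cdot))\to0$ as $\kappa\to1$, and $\mathcal J(f)\le(A/c)^q$.

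Together with Lemma 3, this proves the limit formula of Theorem 1. The remaining claim, about when $\mathcal J$ vanishes, follows from (8) below.

## 5 Consequences for Architecture Design

**Gated Quadratic Unit.** For every smooth target that is not a polynomial of degree at most three, $P^4L_{\rm GQU}(P)$ has a finite positive limit. This confirms the conjectured slope. The slope $-3.5$ measured by Queiruga (2026) is therefore not the asymptotic slope of the best network.

**Tying the Projections.** A GLU network has $P=(2d+3)n+1$ parameters. A squared-ReLU network (So et al., 2021) has $P=(d+2)n+1$. Their constants per unit agree. So for every smooth target that is not a polynomial of degree at most two,
$$\lim_{P\to\infty}\frac{L_{\rm GLU}(P)}{L_{\operatorname{relu}^2}(P)}=\Big(\frac{2d+3}{d+2}\Big)^3.$$
This ratio is independent of the target and the domain. It grows from $125/27$ at $d=1$ toward $8$.

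### 5.1 Higher dimensional targets

Let $\Sigma$ be the largest area of a hyperplane section of $\Omega$, with $\Sigma=1$ when $d=1$. On the region it sweeps, a fan has the rank-one derivative
$$D^rg=\gamma(s)\,\ell_1^{-1}(\nabla\ell_0-s\nabla\ell_1)^{\otimes r},\qquad s=\ell_0/\ell_1.$$
Elsewhere $D^rg=0$. The coarea formula and Hölder's inequality on each $H_s$ give $\int_\Omega|D^rg|^q\le\Sigma^{rq}J(g)$.

Let $\mathcal N$ be any continuous subadditive function on symmetric tensors with $\mathcal N(\lambda w^{\otimes r})\le|\lambda|^q$ for unit $w$. Summing over fans and passing to the limit gives
$$\mathcal J(f)\ge\Sigma^{-rq}\int_\Omega\mathcal N(D^rf)\,dx.\tag{8}$$
The choice $\mathcal N(T)=|T|^q$ shows that $\mathcal J(f)>0$ unless $D^rf=0$, which completes the proof of Theorem 1. It also gives $\mathcal J(f)=\int|f^{(r)}|^q$ for $d=1$.

Now let $f=\sum_ih_i(x_i)$ on $(0,1)^d$, where $\Sigma\le\sqrt2$ (Ball, 1986). Take
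$$\mathcal N(T)=\mathbb E\operatorname{tr}|T(\epsilon,\dots,\epsilon,\cdot,\cdot)|^q,$$
with $r-2$ copies of a uniform sign vector $\epsilon$. This is admissible because $\operatorname{tr}|\cdot|^q$ is subadditive for $q\le1$ (McCarthy, 1967) and $\mathbb E|w\cdot\epsilon|^{(r-2)q}\le1$. Using the coordinate ridge functions for the upper bound, we get
$$2^{-r/2}c\Big(\sum_i\|h_i^{(r)}\|_{L^q}^q\Big)^{1/q}\le\lim n^rE_n(f)\le c\Big(\sum_i\|h_i^{(r)}\|_{L^q}^q\Big)^{1/q}.$$
When all $h_i$ are the same non-polynomial function, the prefactor in $n$ has order $d^{5/2}$ for the MLP and $d^{7/2}$ for the GLU.

## 6 Conclusion

The best shallow network obeys an exact asymptotic power law on every smooth target, in every dimension. The order of the unit sets the slope. The prefactor is a one-dimensional constant times a power of the cheapest cost of decomposing the target into fans.

For $d\ge2$ this cost is a variational quantity, for which we have no general closed form. We determine the numerical value of $c_{\rm GQU}$ only within a factor $\sqrt{21}$. The theorem concerns best approximation with ReLU gates. It does not say how quickly the limit is reached, or whether training finds these networks.

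## Appendix A: Ridge Expansions

**Lemma.** *Let $R$ be smooth and supported in $[-t_1,t_1]\times[-1,1]^{d-1}$. On $\mathbb R\times[-1,1]^{d-1}$ it has an expansion $R=\sum_ih_i(t-a_i\cdot x')$, with all derivatives converging uniformly, such that*
$$\sum_i\int_{\mathbb R}|h_i^{(r)}|^q\le C\|R\|_{C^M}^q.$$

*Proof.* Take a smooth even $\psi$ supported in $1/2\le|\omega|\le2$, with $\sum_{j\in\mathbb Z}\psi(2^{-j}\tau)=1$ for $\tau\ne0$. Fourier transform $R$ in $t$. When $\omega=2^{-j}\tau$ lies in $\operatorname{supp}\psi$, expand in a Fourier series in $x'$ of period $2\pi/|\omega|>2$. This gives
$$R=\sum_{j\in\mathbb Z}\sum_{k\in\mathbb Z^{d-1}}h_{jk}(t+2^{-j}k\cdot x'),\qquad h_{jk}(s)=\frac{2^j}{(2\pi)^d}\int\psi(\omega)|\omega|^{d-1}\hat R(2^j\omega,\omega k)e^{i2^j\omega s}d\omega.$$
Integration by parts shows that for all $m,N$ there are $C,M$ with
$$|h_{jk}^{(m)}(s)|\le C\|R\|_{C^M}\,2^{j(m+1)}(1+2^j+|k|)^{-N}(1+2^j|s|)^{-N}.$$
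This gives uniform convergence of all derivatives. It also bounds $\int|h_{jk}^{(r)}|^q$ by $C\|R\|_{C^M}^q2^{jq/2}(1+2^j+|k|)^{-Nq}$, which is summable for large $N$. ∎

## Appendix B: Interior Estimates for Polyharmonic Functions

**Lemma.** *If $k\ge1$ and $\Delta^kh=0$ near $\overline{B(x,\varrho)}$, then*
$$|\partial^\alpha h(x)|\le Ck^C\varrho^{-|\alpha|}\sup_{B(x,\varr)}|h|,\qquad C=C(d,\alpha).$$

*Proof.* Take $x=0$ and $\varrho=1$. Put $w(z)=(1-|z|^2)_+^{|\alpha|+1}$. Let $p$ represent evaluation at zero on the polynomials of degree at most $2k$ in $L^2(w\,dz)$. By uniqueness, $p$ is radial.

By Markov's inequality, any such polynomial $u$ keeps half of its maximum modulus on a ball of radius at least $1/(Ck^2)$ inside the unit ball. Hence $\|u\|_\infty\le Ck^C\|u\|_{L^2(w)}$. This bounds $\|p\|_{L^2(w)}$ polynomially in $k$. It then bounds $\|p\|_\infty$ and, by Markov's inequality again, $\|pw\|_{C^{|\alpha|}}$.

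By Pizzetti's formula, the spherical means of a solution of $\Delta^ku=0$ form an even polynomial in the radius, of degree at most $2k-2$ and with constant term $u(0)$. Applying this to $u=\partial^\alpha h$ gives
$$\partial^\alpha h(0)=\int\partial^\alpha h\,pw=(-1)^{|\alpha|}\int h\,\partial^\alpha(pw),$$
and the estimate follows. ∎
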